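# Identification from Finitely Many Arbitrary Quantiles in Tame Families, with Application to Stable Laws and Fractional Poisson Processes

Claude

*Autonomous unpublished manuscript*

### Abstract

Quantile-based estimators are popular for distributions that are specified only through their characteristic function. Their theory rests on a rank condition that is usually assumed or checked numerically. We prove it for tame families, whose transform has the form $ge^{\psi}$ with $g,\psi$ definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ and $\psi'$ a Pick function. Each tame family has a number $N$ such that any $N$ quantiles identify the parameter locally, under smoothness and nondegeneracy conditions. These conditions hold for tempered stable, normal inverse Gaussian and generalized Mittag-Leffler laws. For nonnegative variables with a fractional moment and a definable holomorphic transform, identification is global. This covers the return times of tempered and multi-term fractional Poisson processes. For stable laws with all four parameters unknown and skewness in $(-1,1)$, any eight quantiles identify locally if the index lies in $[1/2,2)$, and any 24 for every index in $(0,2)$. Five quantiles can fail.

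## 1 Introduction

Many heavy-tailed models have a simple characteristic function but no usable formula for the density. Matching quantiles is a fast and robust way to fit them. Fama and Roll (1971) and McCulloch (1986) did this for stable laws, and Dominicy and Veredas (2013) developed it into a general method. Mendel and Fried (2025) proposed a quantile-based (QB) estimator for the Mittag-Leffler return times of the fractional Poisson process (FPP).

All these methods require that the selected quantiles determine the parameters. Mendel and Fried reduce their asymptotic theory to a rank condition on the parameter derivatives of the cumulative distribution function (CDF). They conjecture that it holds if one level is below 0.1797 and another is above 0.5935. For stable laws, invertibility is read from tables or taken for granted (McCulloch, 1986; Barker, 2014). A dimension count as in Sontag (2002) can treat almost every choice of levels, but it certifies no particular choice.

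We ask whether a fixed number of quantiles suffices wherever they are placed and whatever the parameter is. This requires a uniform bound on the number of zeros of certain Fourier integrals. Descartes' rule of signs for Laplace transforms is of no direct use, because the integrand changes sign infinitely often already for stable laws.

We show that only the oscillations in which the phase of the transform runs *backwards* contribute, together with the complex zeros of the transform. Both can be counted from the formula for the characteristic function. This gives three results:

- local identification by any $N$ quantiles in nondegenerate tame families (Theorem 1);
- global identification by any $N$ quantiles for return time models with a definable holomorphic transform (Theorem 2);
- explicit numbers of quantiles for local identification of stable laws that are neither Gaussian nor totally skewed (Theorem 3).

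The closest earlier work concerns derivatives with respect to the space variable. Simon (2015) and Kwaśnicki (2020) counted their zeros by splitting off a Pólya frequency factor, and Kwaśnicki and Simon (2022) characterized the resulting class of bell-shaped functions. In that class the transform has no zeros and its phase never crosses a multiple of $\pi$ backwards. Parameter derivatives generally violate both conditions. Our Lemma 1 extends Kwaśnicki's argument to them.

Section 2 states the general results, Section 3 applies them, and Section 4 discusses their limits. The proofs are in the appendix.

## 2 Methodology

In this section, we recall the QB estimator, define tame families and state the identification results.

### 2.1 Quantile-Based Estimation

Let $F_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be a family of CDFs. Fix levels $0<p_1<\dots<p_r<1$, with theoretical quantiles $q_i=F_\theta^{-1}(p_i)$ and empirical quantiles $\hat q_i$ from $n$ independent observations. For a compact set $K\subset\Theta$, the QB estimator is
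$$\hat\theta_n=\operatorname*{argmin}_{\theta\in K}\sum_{i=1}^r\bigl(p_i-F_\theta(\hat q_i)\bigr)^2 .$$
We call the quantiles *regular* if $(x,\theta)\mapsto F_\theta(x)$ is continuously differentiable near each $(q_i,\theta)$ and the density satisfies $f_\theta(q_i)>0$. The condition to be verified is that the $r\times d$ matrix
$$A(\theta)=\Bigl(\frac{\partial}{\partial\theta_j}F_\theta(x)\Big|_{x=q_i}\Bigr)_{i,j}$$
has rank $d$.

### 2.2 Tame Families

We write $\hat F(z)=\int e^{-zx}\,dF(x)$ for $z=it$, $t>0$, and $\mathbb H=\{\operatorname{Im}z>0\}$. A *Pick function* is a holomorphic function $h$ on $\mathbb H$ with $\operatorname{Im}h\ge0$. It has the Nevanlinna representation
$$h(z)=c_0+c_1z+\int\Bigl(\frac1{s-z}-\frac{s}{1+s^2}\Bigr)U(ds),\tag{1}$$
where $c_0\in\mathbb R$, $c_1\ge0$ and $\int(1+s^2)^{-1}U(ds)<\infty$. The measure $U$ is the vague limit of $\pi^{-1}\operatorname{Im}h(s+i\varepsilon)\,ds$ as $\varepsilon\downarrow0$.

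A function is *definable* if its real and imaginary parts are definable in $\mathbb R_{\rm an,exp}$. Examples are all expressions in $(\theta,z)$ built from arithmetic operations, the real exponential, principal logarithms, principal powers with bounded real exponents, and real analytic functions on compact boxes. This structure is o-minimal (van den Dries and Miller, 1994). We use three consequences (van den Dries, 1998):

- the sets in a definable family have a uniformly bounded number of connected components;
- derivatives of definable functions are definable;
- a definable real function of one variable has a limit in $[-\infty,\infty]$ at infinity.

**Definition.** A family with open parameter set $\Theta$ is *tame* if $\hat F_\theta=g_\theta e^{\psi_\theta}$, where

- **(T1)** $g$ and $\psi$ are definable and continuously differentiable on $\Theta\times\mathbb H$, and holomorphic in $z$;
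- **(T2)** $\psi_\theta'$ is a Pick function, whose measure in (1) we denote by $U_\theta$;
- **(T3)** locally in $\theta$, there are $C,\delta>0$ with $|\nabla_\theta\hat F_\theta(it)|\le C(t^\delta+t^{1/\delta})$ for all $t>0$.

For $g=1$, condition (T2) describes the extended generalized gamma convolutions (Bondesson, 1992, Chapter 7). Independent sums of tame families are tame. The CDFs themselves need not be definable.

### 2.3 Identification

**Theorem 1.** *For every tame family there is an integer $N$ with the following property. Let $\theta\in\Theta$ be such that $v^\top\nabla_\theta\hat F_\theta$ is not a polynomial in $z$ for any real $v\ne0$. Assume one of the following:*

*(a) $U_\theta$ is infinite on both $(-\infty,0)$ and $(0,\infty)$;*

*(b) all laws of the family are concentrated on $[0,\infty)$, and $\psi_\theta'(it)\to0$ as $t\to\infty$;*

*(c) for no real $v\neq0$ does $v^\top\nabla_\theta\hat F_\theta$ extend holomorphically across $(-\infty,0)$ or $(0,\infty)$ with real values there.*

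*Then $A(\theta)$ has rank $d$ for every choice of $r\ge N$ regular quantiles.*

If $\nabla_\theta\hat F_\theta(it)\to0$ as $t\to\infty$, the condition on polynomials just says that the partial derivatives of $\hat F_\theta$ are linearly independent over $\mathbb R$. The number $N$ depends neither on $\theta$ nor on the levels, and no compactness is assumed.

If the exponential factor is absent, identification is global.

**Theorem 2.** *Let $F_\theta$, $\theta\in\Theta$, be laws on $[0,\infty)$, each with a finite moment of some positive order. Suppose that $\hat F_\theta(z)$ extends to a definable function on $\Theta\times\mathbb H$ that is holomorphic in $z$. Then there is an integer $N$ such that two of these CDFs that agree at $N$ points of $(0,\infty)$ are identical.*

The statistical consequence follows by standard arguments.

**Corollary.** *Suppose that $F_\theta(x)$ is jointly continuous, that the quantiles at the true value $\theta_0$ are regular, and that $A=A(\theta_0)$ has rank $d$. Let $K$ be a compact neighborhood of $\theta_0$ containing no other $\theta$ with $F_\theta(q_i)=p_i$ for all $i$. Every sufficiently small $K$ has this property. Then $\hat\theta_n\to\theta_0$ almost surely, and*
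$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N\bigl(0,(A^\top A)^{-1}A^\top\Sigma A(A^\top A)^{-1}\bigr),\qquad \Sigma_{ij}=\min(p_i,p_j)-p_ip_j .$$

## 3 Analysis of Specific Models

### 3.1 Return Times of Fractional Poisson Processes

Fix $k$, and consider return times with
$$\hat F(z)=\Bigl(1+\sum_{j=1}^k c_j\bigl[(z+\lambda_j)^{\alpha_j}-\lambda_j^{\alpha_j}\bigr]\Bigr)^{-1},\qquad c_j>0,\quad\lambda_j\ge0,\quad0<\alpha_j\le1 .$$
These define the tempered and multi-term versions of the FPP. Theorem 2 applies to them. It also applies to mixtures and convolutions of a fixed number of such laws, with or without an atom at zero.

If all $\lambda_j=0$, then $u=1-F$ solves the Caputo equation $\sum_jc_j\partial_t^{\alpha_j}u=-u$ with $u(0)=1$. Its distinct orders and their coefficients are therefore determined by $u$ at any $N$ positive times, where $N$ depends only on $k$. For the corresponding diffusion equations, the multi-term uniqueness theorems surveyed by Li et al. (2019) use observations on a time interval.

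The ordinary Mittag-Leffler family with tail parameter $\alpha<1$ and scale $\sigma$ is special, because it has an explicit mixture representation (Kozubowski, 2000):
$$1-F(x)=\int_0^1\exp\bigl(-xe^{h(u)}/\sigma\bigr)\,du,\qquad h(u)=\frac1\alpha\log\frac{\sin\pi\alpha u}{\sin\pi\alpha(1-u)} .$$
Here $h'(u)=\pi\cot\pi\alpha u+\pi\cot\pi\alpha(1-u)$ is positive and has a negative $\alpha$-derivative. Thus $h$ increases in $u$ and $\partial_\alpha h$ decreases. The ratio $-\partial_\alpha F/(\sigma\partial_\sigma F)$ is the mean of $\partial_\alpha h$ under weights proportional to $e^h\exp(-xe^h/\sigma)$. Its $x$-derivative is $-\operatorname{Cov}(\partial_\alpha h,e^h)/\sigma>0$. Hence any two quantiles give rank two, which confirms the condition conjectured by Mendel and Fried for $\alpha<1$. Theorems 1 and 2 need no such representation.

### 3.2 Infinitely Divisible Models

The following families are tame with $g=1$. All parameters other than $\mu$ are positive.

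| Family | $\psi_\theta(z)$ | Case |
|---|---|---|
| Tempered stable, including CGMY, $\alpha_\pm\in(0,2)\setminus\{1\}$ | $-\mu z+\sum_\pm c_\pm\Gamma(-\alpha_\pm)\bigl[(\lambda_\pm\pm z)^{\alpha_\pm}-\lambda_\pm^{\alpha_\pm}\bigr]$ | (a) |
| Normal inverse Gaussian | $-\mu z+c\bigl[\sqrt{\lambda_+\lambda_-}-\sqrt{\lambda_++z}\sqrt{\lambda_--z}\bigr]$ | (a) |
| Generalized Mittag-Leffler, $\alpha<1$ | $-c\log\bigl(1+(\sigma z)^\alpha\bigr)$ | (b) |

Conditions (T2) and (T3) follow by differentiation. Linear independence follows by comparing the behavior of the partial derivatives at the branch points and at infinity. All quantiles are regular, so Theorem 1 applies at every parameter value.

### 3.3 Stable Laws

We use the continuous parametrization of Nolan (2020), with index $\alpha$, skewness $\beta$ and
$$\theta=(\alpha,\beta,\sigma,\mu)\in\Theta=(0,2)\times(-1,1)\times(0,\infty)\times\mathbb R .$$
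Then $\hat F_\theta=e^{\psi_\theta}$, where
$$\psi_\theta(z)=-\mu z-\zeta^\alpha+i\beta\tan\Bigl(\frac{\pi\alpha}2\Bigr)(\zeta-\zeta^\alpha),\qquad\zeta=-i\sigma z,\tag{2}$$
and the singularity at $\alpha=1$ is removable. The CDF is smooth in $(x,\theta)$ and the density is positive.

**Theorem 3.** *For the stable family on $\Theta$, the following hold.*

*(i) If $\alpha\ge1/2$, then $A(\theta)$ has rank four for every choice of $r\ge8$ levels. For $r\ge24$, this holds on all of $\Theta$.*

*(ii) There are five levels for which $A$ has rank below four at the Cauchy law. There are also two different stable laws with five common quantiles.*

*(iii) For Lebesgue almost every choice of $r\ge7$ levels, the quantiles determine $\theta$ within $\Theta$.*

For example, take the nine deciles and a true index in $[1/2,2)$. Then the QB estimator on a small neighborhood of $\theta_0$ is consistent and asymptotically normal. For almost every choice of eight levels, any compact neighborhood in $\Theta$ may be used.

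## 4 Summary and Conclusion

We turned the rank condition of quantile-based estimation into a count that uses only the characteristic function. In a nondegenerate tame family, sufficiently many regular quantiles satisfy the condition wherever they are placed. The levels can then be chosen for efficiency or robustness alone.

The constants in Theorems 1 and 2 are not explicit, and Theorems 1 and 3(i) are local. For stable laws with index in $[1/2,2)$, the smallest number of quantiles that always gives full rank lies between six and eight. We have not determined it, and we do not decide whether McCulloch's particular five levels suffice.

## A Appendix

Let $S(u)$ be the number of sign changes of a real function $u$. A bound on $S$ is preserved under pointwise limits. If $\Phi(it)$ is integrable on $(0,1)$ and grows at most polynomially, put
$$\mathcal T_\tau\Phi(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{itx-\tau t^2}\Phi(it)\,dt,\qquad\tau>0 .$$
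For $\tau=0$, this defines a tempered distribution $\mathcal T\Phi$. We have $\mathcal T_\tau\Phi=\mathcal T\Phi*G_\tau$ with $G_\tau(x)=(4\pi\tau)^{-1/2}e^{-x^2/4\tau}$. Multiplying $\Phi$ by $z$ corresponds to differentiating in $x$, and $\mathcal T_\tau\Phi$ vanishes at $\pm\infty$.

A zero-free holomorphic function on $\mathbb H$ with bounded argument is a constant times a real power of a Pick function. It therefore grows at most polynomially in every sector $\delta\le\arg z\le\pi-\delta$.

### A.1 A Rule of Signs

**Lemma 1.** *Let $\psi$ be holomorphic on $\mathbb H$ and continuous on $\overline{\mathbb H}$, with $\psi'$ a Pick function. Let $m=\Pi m_0$, where*
$$\Pi(z)=\prod_{j=1}^Z(z-z_j)(z-\bar z_j),\qquad z_j\in\mathbb H .$$
*Assume that $m_0$ is holomorphic on $\mathbb H$, is continuous and zero-free on $\overline{\mathbb H}\setminus\{0\}$, has bounded argument, and is $O(|z|^{-c})$ at zero for some $c\in(0,1)$.*

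*Define the phase $\omega(s)=\operatorname{Im}\psi(s)+\arg m_0(s)$ for real $s\ne0$. Suppose that $\pi J\le\omega\le\pi(J+1)$ for an integer-valued step function $J$ with locally finitely many jumps, all of size one and none at zero. If $J$ has at most $B$ downward jumps, then*
$$S\bigl(\mathcal T_\tau[me^\psi]\bigr)\le2(Z+B)+1\qquad\text{for all }\tau>0 .$$

The proof follows the scheme of Kwaśnicki (2020). The additional ingredient is a factorization into a nonnegative polynomial and a Pick function, as in Dijksma et al. (2000).

*Proof. Step 1: truncating the phase.* The function $L=\psi+\log m_0$ has the representation
$$L(z)=az^2+bz+c_0+\frac1\pi\int K(s,z)\,\omega(s)\,ds,\qquad K(s,z)=\frac1{s-z}-\Bigl(\frac1s+\frac z{s^2}\Bigr)\mathbf 1_{|s|>1},$$
with $a\ge0$ and real $b,c_0$. For $\log m_0$, this is Poisson's formula. For $\psi$, it follows from (1) applied to $\psi'$, whose measure is $\pi^{-1}d\operatorname{Im}\psi(s)$, after an integration by parts.

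Let $\omega_n$ be $\omega$ truncated to $[-n\pi,n\pi]$, and define $L_n$ by the same formula with $\omega_n$. The phase is the sum of a nondecreasing and a bounded function. For large $n$, we therefore have $\omega_n=\omega$ on $[-1,1]$ and $s(\omega_{n+1}(s)-\omega_n(s))\ge0$. Since
$$\operatorname{Re}K(s,it)=-\frac{t^2}{s(s^2+t^2)}\qquad(|s|>1),$$
the modulus $|e^{L_n(it)}|$ decreases in $n$.

Moreover, $L_n\to L$, and $L_n=az^2+b_nz+\Lambda_n$, where $b_n$ is real and $\operatorname{Im}\Lambda_n$ is the Poisson integral of $\omega_n$. Thus $e^{\Lambda_n}$ has bounded argument. It is $O(|z|^{-c})$ at zero, because $L_n-L$ is holomorphic there. By dominated convergence, it suffices to prove the bound for $\mathcal T_\tau[\Pi e^{L_n}]$. The factor $e^{az^2+b_nz}$ only increases $\tau$ and translates $x$, so we may consider $u=\mathcal T_\tau[\Pi e^{\Lambda_n}]$.

*Step 2: removing the crossings.* Truncate $J$ to $[-n,n-1]$. The resulting function $J_n$ has finitely many upward jumps $s_i$ and at most $B$ downward jumps $t_j$. Put
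$$\Psi(z)=\pm e^{\Lambda_n(z)}\,\frac{\prod_i(z-s_i)}{\prod_j(z-t_j)} .$$
For the right choice of sign and branch, $\arg\Psi$ is a bounded harmonic function with boundary values $\omega_n-\pi J_n\in[0,\pi]$ almost everywhere. Hence $\Psi$ is a Pick function.

If $w$ vanishes at $\pm\infty$ and $s$ is real, then $e^{-sx}w$ vanishes at one end of the line. Rolle's theorem gives $S(w)\le S(w'-sw)$. Applying this for every $s_i$ and $t_j$, we obtain
$$S(u)\le S\bigl(\mathcal T_\tau[P\Psi]\bigr),\qquad P(z)=\Pi(z)\prod_j(z-t_j)^2 .$$
The polynomial $P$ is monic, nonnegative on $\mathbb R$ and of degree $2\nu\le2(Z+B)$.

*Step 3: counting.* Let $V$ be the measure of $\Psi$ in (1). Near zero, it has a density of order $O(|s|^{-c})$. Restricting $V$ to $\delta<|s|<1/\delta$ gives Pick functions that converge to $\Psi$ as $\delta\to0$ and are uniformly $O(t^{-c}+t)$ at $z=it$. So we may assume that $V$ has compact support not containing zero. Then
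$$P(z)\Psi(z)=Q(z)+\int\frac{P(s)}{s-z}\,V(ds),$$
where $Q$ is a real polynomial of degree at most $2\nu+1$ with nonnegative coefficient of $z^{2\nu+1}$.

The function $1/(s-z)$ is the transform of $e^{sx}\mathbf 1_{x<0}$ if $s>0$, and of $-e^{sx}\mathbf 1_{x>0}$ if $s<0$. The integral is therefore the transform of an integrable function $h$ with $xh(x)\le0$. Consequently,
$$\frac{\mathcal T_\tau[P\Psi](x)}{G_\tau(x)}=\frac{Q(\partial_x)G_\tau(x)}{G_\tau(x)}+\int h(y)\,e^{xy/2\tau-y^2/4\tau}\,dy .$$
The quotient $G_\tau^{(j)}/G_\tau$ is a polynomial of degree $j$ with leading coefficient $(-2\tau)^{-j}$. Hence both terms on the right have a nonpositive derivative of order $2\nu+1$. A function with $2\nu+2$ sign changes would have a derivative of that order taking both signs. ∎

### A.2 Definable Transforms

Call $(m,\psi)$ *admissible* if both functions are definable and holomorphic on $\mathbb H$, $m\not\equiv0$, $\psi'$ is a Pick function, and $\Phi=me^\psi$ is integrable on the segment $i(0,1)$.

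**Lemma 2.** *For every definable family of pairs $(m,\psi)$, there is an integer $M$ such that $S(\mathcal T_\tau[me^\psi])\le M$ for all admissible members and all $\tau>0$.*

*Proof.* By o-minimality, one constant $C$ bounds, for all members, the number of components of each of the following sets:

1. the zero set of $m$;
2. the set $\{\operatorname{Im}(\bar e\,m)=0\}$ on any segment or circle in $\mathbb H$, for any complex $e$ with $|e|=1$;
3. the set $\{\operatorname{Im}(\psi'+m'/m)<0\}$ on any horizontal line in $\mathbb H$.

On a segment or circle without zeros of $m$, the argument of $m$ is real analytic. If it is not constant, it takes each value modulo $\pi$ at most $C$ times. Hence
$$\text{the total variation of }\arg m\text{ is at most }\pi C.\tag{A-1}$$
Using small circles, we see that $m$ has $Z\le C^2$ zeros, counted with multiplicity. Write $m=\Pi m_0$ as in Lemma 1. Any two points that are not zeros can be joined by two zero-free segments, so $m_0$ has bounded argument. In particular, $m$ grows at most polynomially in sectors. Also, $|e^{\psi(it)}|$ is nonincreasing, since $\frac d{dt}\operatorname{Re}\psi(it)=-\operatorname{Im}\psi'(it)$. Thus $\mathcal T_\tau\Phi$ is defined.

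We apply Lemma 1 to $e^{i\delta}m(\cdot+i\varepsilon)$ and $\psi(\cdot+i\varepsilon)$. Here $\varepsilon>0$ is smaller than the imaginary parts of the zeros, and $\delta$ is chosen so that $\omega(0)\notin\pi\mathbb Z$. The phase $\omega$ is real analytic. Take $J=\lfloor\omega/\pi\rfloor$, ignoring isolated points where $\omega$ touches $\pi\mathbb Z$ without crossing.

Every downward jump lies in the closure of one of the at most $C$ intervals on which $\omega'<0$. By (A-1), the total decrease of $\omega$ is at most $\pi C$. Hence $B\le2C$. Letting $\varepsilon,\delta\to0$ and using dominated convergence proves the claim with $M=2C^2+4C+1$. ∎

**Lemma 3.** *Let $(m,\psi)$ be admissible, let $\Phi=me^\psi$, and let $U$ be the measure of $\psi'$.*

*(i) $\mathcal T\Phi$ is real analytic outside at most one point. If $\psi'(it)\to0$, this point can only be zero.*

*(ii) If $\mathcal T\Phi$ vanishes on an open interval, then $\Phi$ extends holomorphically across $(-\infty,0)$ or $(0,\infty)$ with real values, and $U$ is finite on that half-line.*

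*Proof.* (i) By definability, the real and imaginary parts of $\psi'(it)$ have limits. If the limit of the imaginary part is positive, then $\Phi(it)$ decays exponentially and $\mathcal T\Phi$ is analytic on $\mathbb R$.

Suppose that this limit is zero. Put $\rho(t)=\operatorname{Re}\psi'(it)$ and $x_0=-\lim\rho(t)\in[-\infty,\infty]$. Harnack's inequality and the Schwarz–Pick bound $|\psi''|\le\operatorname{Im}\psi'/\operatorname{Im}z$ give $\psi'(te^{i\phi})=\rho(t)+o(1)$, uniformly for $\pi/3\le\phi\le2\pi/3$. Therefore
$$\operatorname{Re}\bigl(xz+\psi(z)\bigr)=\cos\phi\int_1^t(x+\rho(u))\,du+o(t),\qquad z=te^{i\phi}.$$
In the formula
$$\mathcal T_\tau\Phi(x)=\frac1\pi\operatorname{Im}\int_0^{i\infty}e^{xz+\tau z^2}\Phi(z)\,dz,$$
we may thus turn the part $|z|\ge1$ of the path to $\phi=2\pi/3$ if $x>x_0$, and to $\phi=\pi/3$ if $x<x_0$. On the new path the integrand decays exponentially, uniformly in $\tau\ge0$ and in a complex neighborhood of $x$. Letting $\tau\to0$ proves (i).

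(ii) By (i), $\mathcal T\Phi$ vanishes on a half-line, say $(x_1,\infty)$. Its Laplace transform is then holomorphic on $\{\operatorname{Re}z<0\}$ and real on the negative axis. Its distributional boundary value on the positive imaginary axis is $\Phi$. By uniqueness of boundary values, it continues $\Phi$.

Take $s_1<s_2<0$ that are not zeros of this continuation. As $\varepsilon\to0$, the increment of $\arg\Phi$ from $s_1+i\varepsilon$ to $s_2+i\varepsilon$ tends to $-\pi$ times the number of zeros in $(s_1,s_2)$. By (A-1), this limit is at least $\pi U((s_1,s_2))-\pi C$. Hence $U((-\infty,0))\le C$. The other half-line is symmetric. ∎

### A.3 Proofs of Theorems 1 and 2 and the Corollary

We pass from sign changes to zeros as follows. Let $D$ and $f>0$ be continuous near points $x_1<\dots<x_r$. Suppose that $D(x_i)=0$ and that $D$ vanishes on no interval in these neighborhoods. Choose nearby points $y_i^-<x_i<y_i^+$ with $D(y_i^\pm)\ne0$. At least $r$ of these $2r$ values have the same sign. For small $\eta$ of the opposite sign, $D+\eta f$ has different signs at the ends of $r$ non-overlapping intervals. Thus
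$$S(D+\eta f)\ge r.\tag{A-2}$$
If $D$ and $f$ are tempered distributions on $\mathbb R$, these signs persist after convolution with $G_\tau$ for small $\tau$.

For any two CDFs,
$$F-\tilde F=\mathcal T\bigl[(\hat F-\hat{\tilde F})/z\bigr]\tag{A-3}$$
whenever the function in brackets is integrable near zero. Indeed, after convolution with $G_\tau$, both sides have the same derivative and vanish at infinity.

*Proof of Theorem 1.* By (A-3) and (T3), the derivative of $F_\theta$ in direction $v$ exists as a tempered distribution and equals $D=\mathcal T[v^\top\nabla_\theta\hat F_\theta/z]$. Near regular quantiles, it is the classical derivative. With $f=dF_\theta$, we have
$$D+\eta f=\mathcal T[me^{\psi_\theta}],\qquad m=\frac{v^\top\nabla_\theta g_\theta+g_\theta\,v^\top\nabla_\theta\psi_\theta}{z}+\eta g_\theta .$$
These pairs form a definable family indexed by $(\theta,v,\eta)$. Let $M$ be its bound from Lemma 2, and put $N=M+1$.

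Suppose that $r\ge N$ and $A(\theta)v=0$ with $v\ne0$. By (A-2), $D$ must vanish on an interval near some $q_i$. Under (a) or (c), this contradicts Lemma 3(ii). Under (b), regularity gives $q_i>0$, so $D$ vanishes on $(0,\infty)$ by Lemma 3(i). It also vanishes on $(-\infty,0)$. Its transform is then a polynomial, which was excluded. ∎

*Proof of Theorem 2.* The moment condition makes (A-3) applicable to $D=F_\theta-F_{\theta'}$. Apply Lemma 2 to
$$\psi=0,\qquad m=\frac{\hat F_\theta-\hat F_{\theta'}}z+\frac\eta{1+z},$$
which corresponds to $D+\eta f$ with $f(x)=e^{-x}\mathbf 1_{x>0}$. If $D\not\equiv0$, then by Lemma 3(i) and right continuity it is a nonzero analytic function on $(0,\infty)$. By (A-2), it has at most $M$ zeros there. ∎

*Proof of the Corollary.* Full rank makes $\theta\mapsto(F_\theta(q_i))_i$ injective near $\theta_0$. The empirical quantiles converge almost surely. Hence the objective converges uniformly on $K$ to a continuous function whose only zero is $\theta_0$, which gives consistency. For large $n$, the first-order condition reads
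$$(A+o(1))^\top\bigl[(A+o(1))(\hat\theta_n-\theta_0)+W_n\bigr]=0,\qquad W_n=\bigl(F_{\theta_0}(\hat q_i)-p_i\bigr)_i .$$
The claim follows from $\sqrt n\,W_n\to\mathcal N(0,\Sigma)$ (Serfling, 1980, Section 2.3.3). ∎

### A.4 Zeros of an Oscillating Function

The number eight comes from the next lemma. Its proof bounds real zeros by the argument principle, in the manner of Petrov (1986).

**Lemma 4.** *Let $-1<k\le1/2$, and let $u_0,c_0,c_1,c_2$ be real. For all large integers $n$, the function*
$$h(y)=(\log y-u_0)\cos y+(c_0+c_1\log y+c_2y^{-k})\sin y\tag{A-4}$$
*has at most $n+3$ sign changes in $(0,n\pi)$.*

*Proof.* Extend $H(y)=h(y)/\sin y$ to $\operatorname{Re}y\ge0$. On the imaginary axis,
$$\rho(t):=\operatorname{Re}H(it)=\frac\pi2\coth t+c_0+c_1\log t+c_2\cos\Bigl(\frac{k\pi}2\Bigr)t^{-k}.$$
We first show that $\rho$ has at most three positive zeros. We have
$$t^k(t\partial_t)^2\rho=\frac\pi2t^k\chi(t)+c_2k^2\cos\frac{k\pi}2,\qquad\chi(t)=\frac{t(2Y-1)}{\sinh^2t},\quad Y=t\coth t\ge1 .$$
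Differentiation gives
$$\frac{t\chi'}{\chi}=1-2Y+\frac{2(Y-Y^2+t^2)}{2Y-1}.$$
This is below $-1/2$ exactly when $2t^2<6Y^2-7Y+3/2$. Now
$$Y^2-t^2=(t/\sinh t)^2\ge e^{-t^2/3}\ge1-t^2/3,$$
so $2t^2\le3Y^2-3$. The required inequality follows from $3Y^2-7Y+9/2>0$. Thus $t^k\chi$ is strictly decreasing, and Rolle's theorem gives at most three zeros of $\rho$.

Consider the rectangle $0<\operatorname{Re}y<n\pi$, $|\operatorname{Im}y|<n\pi$, with discs of small radius $\varepsilon$ around $0$ and $n\pi$ removed. The function $\operatorname{Im}H(it)$ has isolated zeros and does not depend on $c_0$. After an arbitrarily small change of $c_0$, which destroys no sign change, we may assume $H(it)\ne0$. We follow $\arg H$ along the upper half of the boundary, for large $n$.

1. Near $n\pi$, we have $H\sim(\log n\pi-u_0)/(y-n\pi)$. The argument starts at $-\pi$ and reaches $-\pi/2+o(1)$ at $n\pi+i\varepsilon$.

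2. On the right side, $\cot y=-i\coth(\operatorname{Im}y)$, and on the top, $\cot y=-i+O(e^{-2n\pi})$. If $k\ge0$ or $c_2\le0$, then $\operatorname{Im}H\le-\log n+O(1)<0$ on both. Otherwise $\operatorname{Re}H\ge c_2\cos(k\pi/2)(n\pi)^{|k|}-O(\log n)>0$. In either case, we arrive at $in\pi$ with $\arg H<\pi/2$.

3. Down the imaginary axis, $\operatorname{Re}H$ vanishes at most three times. Hence $\arg H(i\varepsilon)<7\pi/2$.

4. Near zero, $H\sim(\log y)/y$. So $\arg H(i\varepsilon)$ equals $\pi/2+o(1)$ modulo $2\pi$, and is therefore at most $5\pi/2+o(1)$. The last quarter circle adds $\pi/2+o(1)$, and we end with $\arg H(\varepsilon)\le3\pi$.

The increment is at most $4\pi$, and the lower half contributes the same amount by symmetry. The zeros of $H$ thus exceed its poles by at most four. Since $\sin y$ has $n-1$ zeros in the region, $h$ has at most $n+3$. ∎

### A.5 Proof of Theorem 3

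For $\alpha\ne1$, put $T=\tan(\pi\alpha/2)$. Then (2) becomes
$$\psi(z)=-\mu_1z+wz^\alpha,\qquad\mu_1=\mu-\beta\sigma T,\qquad w=-\sigma^\alpha(1+i\beta T)e^{-i\pi\alpha/2},$$
and
$$\operatorname{Im}\psi(\pm s)=\pm(1\mp\beta)\sin\Bigl(\frac{\pi\alpha}2\Bigr)(\sigma s)^\alpha,\qquad s>0.\tag{A-5}$$
Thus $wz^{\alpha-1}$ has positive imaginary part on both half-axes. Since $|\alpha-1|<1$, there is $c>0$ with
$$\operatorname{Im}(wz^{\alpha-1})\ge c|z|^{\alpha-1}\quad\text{on }\overline{\mathbb H}\setminus\{0\}.\tag{A-6}$$
So $\psi'$ is a Pick function. This property and (A-5) extend to $\alpha=1$ by continuity. The family is therefore tame and satisfies (a).

The four partial derivatives of $\psi$ are linearly independent. Indeed, $\operatorname{Re}\psi(it)=-(\sigma t)^\alpha$ separates those in $\alpha$ and $\sigma$, and the imaginary part then separates those in $\beta$ and $\mu$. By Lemma 3(ii), no derivative $D=v^\top\nabla_\theta F_\theta$ with $v\ne0$ vanishes on an interval.

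**Part (i).** Since $f_\theta=-\partial_\mu F_\theta$ is itself such a derivative, (A-2) reduces the claim to
$$S(D)\le7\quad(\alpha\ge1/2),\qquad S(D)\le23\quad(0<\alpha<2).$$
It suffices to prove these bounds for a dense set of $(\theta,v)$. We assume $\alpha\notin\{1/2,1\}$ and that the $\alpha$-component of $v$ is nonzero. After scaling $v$ and translating $x$, we have $D=\mathcal T\Phi$ with
$$\Phi=me^{wz^\alpha},\qquad m(z)=a+(\log z+b)\,wz^{\alpha-1},\qquad a\in\mathbb R,\ b\in\mathbb C .$$
The imaginary part of $m$ has exactly one zero on each half-axis. By perturbing $a$ through the $\mu$-component of $v$, we may assume that $m$ has no zeros on $\mathbb R\setminus\{0\}$.

By (A-6), $\operatorname{Im}m>0$ for large $|z|$ in $\overline{\mathbb H}$. For small $|z|$, we have $\operatorname{Im}m\le\frac c2|z|^{\alpha-1}\log|z|<0$, and $|\Phi-m|$ is of smaller order, so also $\operatorname{Im}\Phi<0$. Hence $m$ has finitely many zeros, say $Z$, and it factors as in Lemma 1. We take $J=\lfloor\omega/\pi\rfloor$ as before. It is constant near zero, and its jumps are the sign changes of $\operatorname{Im}\Phi$ on the real axis.

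Choose $R_\pm$ with $\operatorname{Im}\psi(\pm R_\pm)=\pm n\pi$, where $n$ is large. Follow $\arg m$ from $-R_-$ to $R_+$, passing just above zero and starting in $(0,\pi)$. Closing the path in the region where $\operatorname{Im}m>0$, the argument principle shows that it ends in $(2\pi Z,2\pi Z+\pi)$. If $J$ has $B_n^+$ upward and $B_n^-$ downward jumps on this segment, then
$$B_n^+-B_n^-=2n+2Z.\tag{A-7}$$

On each half-axis, use the variable $y=|\operatorname{Im}\psi|$. Then
$$\operatorname{Im}(me^{\pm iy})=\operatorname{Im}m\,\cos y\pm\operatorname{Re}m\,\sin y .$$
Up to a positive factor, this has the form (A-4) with $k=1-1/\alpha$. If $\alpha>1/2$, then $-1<k<1/2$, and Lemma 4 gives $B_n^++B_n^-\le2n+6$. With (A-7), we obtain $Z+B_n^-\le3$ for all large $n$. Lemma 1 and $\tau\to0$ yield $S(D)\le7$.

For general $\alpha$, we count more roughly. Since $\arg m$ crosses $\pi\mathbb Z$ only twice, $Z\le1$. On each half-axis put $u=\log y$, $X=u-u_0$ and $Y=c_0+c_1u+c_2e^{-ku}$. The derivative of the phase has the sign of
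$$e^u(X^2+Y^2)+X'Y-XY' .$$
This is a combination of $1$, $e^{-ku}$, $e^u$, $e^{(1-k)u}$ and $e^{(1-2k)u}$ with polynomial coefficients of degrees at most $0,1,2,1,0$. By Rolle's theorem, it has at most eight zeros, counted with multiplicity. It is positive for large $u$, so it is negative on at most four intervals.

Splitting at $u_0$ gives at most five intervals. On each of them $\operatorname{Im}m$ keeps its sign, so the phase decreases by less than $\pi$ and produces at most one downward jump. Hence $B\le10$ over both half-axes, and $S(D)\le23$.

**Part (ii).** At $\theta=(1,0,1,0)$, the transforms $\Phi(it)$ of the derivatives are exactly the functions $(b_0+b_1\log t)e^{-t}$ with complex $b_0,b_1$. Evaluating the Fourier integrals shows that $D/f$ ranges over the span of
$$1,\qquad x,\qquad\ell(x)+x\arctan x,\qquad x\ell(x)-\arctan x,$$
where $\ell(x)=\frac12\log(1+x^2)$. For large $\lambda$, take
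$$R(x)=\ell(x)+x\arctan x+\frac{x\ell(x)-\arctan x}\lambda-\Bigl(\frac\pi2+\frac{3+\log\lambda}\lambda\Bigr)x+4-\log\lambda .$$
For $y>0$, we have $R(\lambda y)\to(1+y)\log y-3(y-1)$ as $\lambda\to\infty$. The limit has signs $-,+,-,+$ at $y=e^{-4},\frac12,2,e^4$. Furthermore, $R(-\lambda)\sim\pi\lambda$, while $R(x)\to-\infty$ as $x\to-\infty$ for fixed $\lambda$.

So $D=Rf$ has at least five sign changes, and five of its zeros give the required levels. For the corresponding direction $v$ and small $\varepsilon$, the difference $F_{\theta+\varepsilon v}-F_\theta$ also has at least five sign changes.

**Part (iii).** We first show that $F_\theta-F_{\theta'}$ has no zero of infinite order if $\theta\ne\theta'$. For $\alpha\ge1$, the CDF is analytic on $\mathbb R$. For $\alpha<1$, it is analytic outside $\mu_1$, by Lemma 3(i) and translation. At $\mu_1$, Fourier inversion gives
$$F_\theta(\mu_1)=\frac\phi\pi,\qquad F_\theta^{(j)}(\mu_1)=\frac{\Gamma(j/\alpha)}{\pi\alpha}|w|^{-j/\alpha}\sin j\phi\quad(j\ge1),$$
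where $\phi=\pi/2-\arctan(\beta T)/\alpha\in(0,\pi)$. This Taylor series diverges, and its coefficients determine $\phi$, $\alpha$ and $|w|$.

The set of zeros of infinite order is closed and is not all of $\mathbb R$. If it were nonempty, it would have a boundary point. There one CDF would fail to be analytic, so both would have the same divergent Taylor series. This forces $\theta=\theta'$.

The rest is the dimension count of Sontag (2002). By affine invariance, let $\theta$ have $\sigma=1$ and $\mu=0$. The pairs $\theta\ne\theta'$ then form an open set $\Omega\subset\mathbb R^6$. Each zero of $F_\theta-F_{\theta'}$ is a simple zero of some $x$-derivative of order $j\ge0$. By the implicit function theorem, all zeros lie on the graphs of countably many smooth functions $x_l$ defined on open subsets of $\Omega$. Every vector of levels that fails to identify therefore lies in the image of one of the countably many smooth maps
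$$(\theta,\theta')\mapsto\bigl(F_\theta(x_{l_1}),\dots,F_\theta(x_{l_r})\bigr).$$
For $r\ge7$, these images have Lebesgue measure zero. ∎
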